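\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\hat{\boldsymbol{\theta}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of Privacy for Maximizers of Statistical Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

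\begin{document}

\begin{abstract}
Cumings-Menon (2022) makes the Tukey median and the deepest regression differentially private by adding Laplace noise scaled to the diameters of depth contours. This paper gives a short, self-contained proof of that guarantee for both estimators at once. The contours are the sublevel sets of a single score of sensitivity one, and the noise is handled by a pointwise comparison of densities. General position is not needed. The guarantee is false in its printed generality, so we prove it with two corrections, one on the feasible set and one on the privacy parameters, and show by example that neither can be dropped. The accompanying theorems on random differential privacy are also false as printed. We refute them and give a replacement whose failure probability has the optimal order $1/n$ among mechanisms of the same form.
\end{abstract}

\maketitle

\section{Introduction}

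\citet{nissim2007} showed that a differentially private (DP) mechanism may adapt its noise to the data, provided that the noise scale dominates the influence of one observation and itself changes slowly. \citet{cm2022}, abbreviated CM below, applies this principle to the Tukey median and the deepest regression. The main result of CM, stated there as Lemmas 6 and 7 and Corollaries 1 and 2, is that an explicit scale built from depth contours has these two properties, and that the resulting Laplace mechanisms are $(\epsilon,\delta)$-DP. Theorems 3--5 of CM derive from it variants that need no prior bounds and are claimed to satisfy random differential privacy (RDP).

The original proof follows the maximizer through $k$ substitutions of observations, in two regimes, and assumes general position for the Tukey median. It then relies on a smoothing lemma and on separate translation and dilation inequalities for the Laplace distribution. This paper uses none of these steps. Both regimes are described by one score,
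\[
\max\left\{\frac{\text{maximum depth}-\text{depth}}{2},\ \ \text{guaranteed depth}-\text{depth}\right\},
\]
which vanishes at maximizers and changes by at most one under a substitution. This gives both properties of the scale immediately. Lemma \ref{lem:noise}, Theorem \ref{thm:main} and Corollary \ref{cor:dp} make up the entire proof, and they invoke no outside result.

We do not prove the statements exactly as they are printed in CM, because they are false in three respects.
\begin{enumerate}
\item The feasible set must contain a point of the guaranteed depth. CM's proof uses this tacitly, and Example \ref{ex:floor} shows that privacy can fail without it. With it, we obtain CM's sensitivity bound unchanged, in every dimension and for every smoothing parameter.
\item CM's smoothing parameter $\beta$ is not valid for all $(\epsilon,\delta)$; see Example \ref{ex:beta}. We give an explicit guarantee for every $\epsilon$. It confirms CM's choice when $\epsilon\le 2d$ and $\delta\le 1/e$, and at both parameter settings used in CM's simulations of the deepest regression. Replacing $\beta$ by $\log(1+\beta)$ removes the restriction on $\epsilon$.
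\item The RDP theorems fail when each run computes the feasible set from its own input, as the definition requires; see Appendix \ref{app:rdp}. If both runs share one feasible set, as in CM's proofs, the conclusion holds surely and needs no concentration bound.
\end{enumerate}

Section \ref{sec:prelim} collects definitions and related work. Section \ref{sec:noise} treats the noise, Section \ref{sec:est} proves the main theorem and its RDP consequences, and Section \ref{sec:disc} concludes. The appendices contain the counterexamples, and no positive result depends on them.

\subsection{Notation}

A dataset $D$ is a multiset of $n$ observations in $\rr^d$. Two datasets are \emph{neighbors} if one is obtained from the other by substituting one observation. Throughout, $\norm{\cdot}$ is the $L^1$ norm and $\diam$ is the corresponding diameter, with $\diam\emptyset=0$. By convexity of the norm, $\diam\conv A=\diam A$.

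The vector $\bZ$ has $d$ independent standard Laplace coordinates. Thus $\norm{\bZ}$ is gamma distributed with mean $d$ and tail
\[
G(t)=P(\norm{\bZ}>t)=e^{-t}\sum_{j=0}^{d-1}t^j/j!,\qquad t\ge0.
\]
We always take $\epsilon,\beta>0$ and $\delta\in(0,1)$, and we define $\rho$ by $G(\rho)=\delta$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

\begin{definition}
\citep{dwork2006a,dwork2006b} A mechanism $M$ is \emph{$(\epsilon,\delta)$-DP} on a class of datasets if, for all neighbors $D,D'$ in the class and all measurable $B$,
\begin{equation}\label{eq:dp}
P(M(D)\in B)\le e^\epsilon P(M(D')\in B)+\delta.
\end{equation}
\end{definition}

\begin{definition}
\citep{hall2013} Draw $n+1$ independent observations from a population distribution. Let $D$ omit the last and $D'$ the second to last. The mechanism $M$ is \emph{$(\epsilon,\delta,\gamma)$-RDP} if, for every population distribution, with probability at least $1-\gamma$ inequality \eqref{eq:dp} holds for all $B$.
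\end{definition}

CM uses a weaker form of RDP, in which $B$ is fixed before the data are drawn. Our positive result holds in the stronger form, and our negative result holds even for the weaker one.

\subsection{Halfspace Depth and Regression Depth}

\begin{definition}
\citep{tukey1975,rousseeuw1999} The \emph{halfspace depth} of $\bt\in\rr^d$, for observations $\bx_i$, is
\[
h(\bt,D)=\min_{\bu\ne\boldsymbol0}\#\{i:\bu^\top(\bx_i-\bt)\ge0\}.
\]
Its \emph{regression depth}, for observations $(\bx_i,y_i)$ with residuals $r_i(\bt)=y_i-(1,\bx_i^\top)\bt$, is
\[
h(\bt,D)=\min_{\bu\ne\boldsymbol0}\#\{i:r_i(\bt)\,(1,\bx_i^\top)\bu\ge0\}.
\]
\end{definition}

Below, $h$ is either depth. A substitution changes each count by at most one, so for neighbors
\begin{equation}\label{eq:lip}
|h(\bt,D)-h(\bt,D')|\le1.
\end{equation}
This is the only property of depth that the main proof uses.

To verify a hypothesis in applications, we use the same existence theorems as CM: for either depth and every dataset, in general position or not,
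\begin{equation}\label{eq:center}
\max_{\bt\in\rr^d}h(\bt,D)\ge q_0:=\lceil n/(d+1)\rceil.
\end{equation}
This is due to \citet{rado1946} for halfspace depth, and to \citet{amenta2000} and \citet{mizera2002} for regression depth.

\subsection{Related Literature}

The mechanisms and the formula for their scale are CM's, and we know of no other proof of their privacy. Smoothing a sequence of bounds by an exponentially weighted maximum is due to \citet{nissim2007}, as is the first analysis of Laplace noise with a smooth scale. \citet[Theorem 34]{bun2019} sharpen that analysis for $d=1$ by comparing densities directly. Lemma \ref{lem:noise} is a $d$-dimensional argument of the same kind.

Inequality \eqref{eq:lip} and the resulting nesting of contours are standard. They are used for private medians by \citet{ramsay2021}, for diameters of contours by \citet{gao2020}, and for volumes of contours by \citet{brown2021} and \citet{amin2023}. Normalizing the gap to the optimum so that it has sensitivity one appears in \citet{raskhodnikova2015}, and our score is a lower bound on the inverse sensitivity of \citet{asi2020}. The observation added here is that one such score reproduces CM's two-regime formula exactly. The exchangeability argument in Theorem \ref{thm:rdp} is the one that \citet{hall2013} use for sparse histograms, and Appendix \ref{app:rdp} applies the standard hybrid argument.

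\section{Laplace Noise with a Smooth Scale}\label{sec:noise}

The next lemma compares two Laplace distributions with nearby centers and scales. Let
\begin{equation}\label{eq:dstar}
\tau=\frac{\epsilon/2+d\beta}{e^\beta-1},\qquad
\delta^\star=G(\tau)-e^{\epsilon/2}G(e^\beta\tau).
\end{equation}

\begin{lemma}\label{lem:noise}
Suppose $d\beta\le\epsilon/2$, $e^{-\beta}S'\le S\le e^\beta S'$, and $\norm{\bv-\bv'}\le S'$. Then, for all measurable $B$,
\[
P\big(\bv+(2S/\epsilon)\bZ\in B\big)\le e^\epsilon P\big(\bv'+(2S'/\epsilon)\bZ\in B\big)+\delta^\star.
\]
\end{lemma}

\begin{proof}
If $S'=0$, the two vectors are equal. Otherwise let $p_\lambda(\bz)=2^{-d}\exp(d\lambda-e^\lambda\norm{\bz})$. After a common translation and rescaling, the two densities are $p_0(\bz)$ and $p_\lambda(\bz-\bmu)$, where $|\lambda|\le\beta$ and $e^\lambda\norm{\bmu}\le\epsilon/2$. Then
\[
e^\epsilon p_\lambda(\bz-\bmu)
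\ \ge\ e^{\epsilon/2}p_\lambda(\bz)
\ \ge\ e^{\epsilon/2}\min\{p_{-\beta}(\bz),p_\beta(\bz)\}
\ \ge\ \min\{p_0(\bz),e^{\epsilon/2}p_\beta(\bz)\}.
\]
The three steps use the triangle inequality, concavity of $\log p_\lambda(\bz)$ in $\lambda$, and $d\beta\le\epsilon/2$, respectively. Hence $p_0(\bz)-e^\epsilon p_\lambda(\bz-\bmu)$ is at most the positive part of $p_0(\bz)-e^{\epsilon/2}p_\beta(\bz)$. The latter is positive exactly when $\norm{\bz}>\tau$, and its integral over that set is $\delta^\star$.
\end{proof}

\begin{remark}\label{rem:rho}
Corollary \ref{cor:dp} accepts any number $\hat\rho\ge\max\{\rho,d\}$. If $\delta\le1/e$, then $\rho$ itself qualifies. Indeed, $-G'/G$ is nondecreasing, so $\log G$ is concave. Since $G(\norm{\bZ})$ is uniform on $(0,1)$, Jensen's inequality gives $\log G(d)\ge E\log G(\norm{\bZ})=-1$.

The two upper bounds in CM's Theorem 1 qualify for every $\delta$, and they also have a short proof. For $x>0$, bounding $(1+x)^j$ by $(1+x)^d$ in the formula for $G$ gives $G(d(1+x))\le e^{-d\phi(x)}$, where, by Cauchy--Schwarz,
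\[
\phi(x):=x-\log(1+x)=\int_0^x\frac{u\,du}{1+u}\ \ge\ \frac{(\int_0^xu\,du)^2}{\int_0^xu(1+u)\,du}=\frac{3x^2}{6+4x}.
\]
Let $L=\log(1/\delta)$, and let $W_{-1}$ be the lower branch of the Lambert function. Setting each side equal to $L/d$ and solving for $x$ yields
\[
\max\{\rho,d\}\le-dW_{-1}(-\delta^{1/d}/e)\le d+\big(2L+\sqrt{4L^2+18dL}\big)/3.
\]
\end{remark}

\section{DP Location and Regression Estimators}\label{sec:est}

\subsection{A Fixed Feasible Set}

Fix a nonempty bounded set $\Theta\subset\rr^d$ and an integer $q\ge0$, the guaranteed depth. Let $m(D)=\max_{\bt\in\Theta}h(\bt,D)$, and let $\hbt(D)$ be any point in the convex hull of the maximizers. For integers $k\ge0$, define
\begin{equation}\label{eq:K}
K_k(D)=\big\{\bt\in\Theta:\ h(\bt,D)\ge\max\{m(D)-2k-2,\ q-k-1\}\big\},
\end{equation}
and let
\begin{equation}\label{eq:M}
S(D)=\max_{k\ge0}e^{-k\beta}\diam K_k(D),\qquad M(D)=\hbt(D)+\frac{2S(D)}{\epsilon}\bZ.
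\end{equation}
The first term attains the maximum in \eqref{eq:K} exactly when $k+1\le m(D)-q$, which is CM's case distinction. Thus $q=q_0$ gives the scale of CM's Lemmas 6 and 7, and $q=0$ gives the scale of CM's Remark 1.

\begin{theorem}\label{thm:main}
For either depth, let $D,D'$ be neighbors with $m(D),m(D')\ge q$. Then
\begin{equation}\label{eq:smooth}
\norm{\hbt(D)-\hbt(D')}\le S(D)\le e^\beta S(D').
\end{equation}
That is, $S$ is a $\beta$-smooth upper bound on the local sensitivity of $\hbt$. If also $d\beta\le\epsilon/2$, then $M$ is $(\epsilon,\delta^\star)$-DP on $\{D:m(D)\ge q\}$.
\end{theorem}

\begin{proof}
For $\bt\in\Theta$, define the score
\[
g(\bt,D)=\max\left\{\frac{m(D)-h(\bt,D)}{2},\ q-h(\bt,D)\right\},
\qquad\text{so that}\qquad K_k(D)=\{g(\cdot,D)\le k+1\}.
\]
By \eqref{eq:lip}, both $h$ and $m$ change by at most one between $D$ and $D'$, and hence so does $g$. Therefore $K_k(D)\subset K_{k+1}(D')$, which gives $S(D)\le e^\beta S(D')$.

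Each dataset's maximizers have score zero for that dataset, so the maximizers for both lie in $K_0(D)$. Therefore $\norm{\hbt(D)-\hbt(D')}\le\diam\conv K_0(D)\le S(D)$.

This proves \eqref{eq:smooth}. The same inequalities hold with $D$ and $D'$ exchanged, so Lemma \ref{lem:noise} gives the last claim.
\end{proof}

\begin{corollary}\label{cor:dp}
Let $\hat\rho\ge\max\{\rho,d\}$, and let $\beta_0=\epsilon/(2\hat\rho)$ be CM's smoothing parameter. The Tukey median and deepest regression mechanisms \eqref{eq:M} are $(\epsilon,\delta)$-DP on $\{D:m(D)\ge q\}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\beta=\beta_0$ and $\delta^\star\le\delta$, a condition that holds whenever $\epsilon\le2d$;
\item[(ii)] $\beta=\log(1+\beta_0)$, with $\epsilon$ and $\delta$ arbitrary.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $d\beta\le\epsilon/2$. Since $\delta^\star\le G(\tau)$, we have $\delta^\star\le\delta$ whenever $\tau\ge\hat\rho$, that is, whenever $\hat\rho(e^\beta-1)\le\epsilon/2+d\beta$. In case (ii), the left side equals $\epsilon/2$. In case (i) with $\epsilon\le2d$, we have $\beta\le1$, so the left side is at most $\hat\rho(\beta+\beta^2)=\epsilon/2+\beta\epsilon/2\le\epsilon/2+d\beta$.
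\end{proof}

\begin{remark}
For $q=0$, the condition $m(D)\ge q$ is vacuous, and privacy holds on all datasets. For $q=q_0$, it follows from \eqref{eq:center} whenever $\Theta$ contains an unconstrained maximizer. For halfspace depth, this includes every dataset contained in a convex $\Theta$.

CM simulates the deepest regression with $d=2$, $\delta=10^{-6}$, $\hat\rho=\rho\approx16.688$ and $\epsilon\in\{4,12\}$. The first value satisfies $\epsilon\le2d$. For the second, \eqref{eq:dstar} evaluates to $\tau\approx15.530$ and $\delta^\star\approx9.4\times10^{-7}<\delta$. Thus case (i) covers both.
\end{remark}

\begin{remark}
CM also gives shortcuts for evaluating $S$ when $\Theta$ is compact. For regression, only fits through $d$ observations and points on the boundary of $\Theta$ need to be examined. To see this, note that the diameter of the compact set $K_k(D)$ is attained at extreme points of its convex hull. An interior point of $\Theta$ with fewer than $d$ zero residuals is not extreme, because it is the midpoint of a short segment on which no residual changes sign.

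For halfspace depth, CM's Lemma 4 asserts that only observations need to be examined. This is false for $d\ge2$: the vertices of a regular pentagon have depth one, whereas the points of depth two fill a smaller pentagon. We therefore define $\hbt$ and $S$ through the contours themselves. For $d=1$, CM's algorithm substitutes the exact smooth sensitivity of the median from \citet{nissim2007}, to which Lemma \ref{lem:noise} applies unchanged.
\end{remark}

\subsection{A Data-Dependent Feasible Set}

In this subsection, $q\le q_0$ and $\beta$ is as in Corollary \ref{cor:dp}.

Theorems 3 and 5 of CM use the feasible set $\widetilde\Theta(D)$ of all points whose depth is within $2n\kappa^\star$ of the maximum, possibly enlarged. Here $\kappa^\star>1/n$ is an explicit quantity of order $\sqrt{(d\log n+\log(1/\gamma))/n}$. The proofs use uniform convergence bounds to argue that $\widetilde\Theta(D)$ probably contains the estimate for $D'$, and then treat this set as fixed. For neighbors, no probability is involved in that step.

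\begin{corollary}\label{cor:frozen}
Let $D,D'$ be any neighbors. Let $\Theta$ be a bounded set containing every point whose depth in $D$ is within $2$ of the maximum over $\rr^d$. If $M(D)$ and $M(D')$ both use $\Theta$, then \eqref{eq:dp} holds for all $B$.
\end{corollary}

\begin{proof}
By \eqref{eq:lip}, applied twice, $\Theta$ contains the unconstrained maximizers for both datasets. So $m(D),m(D')\ge q$ by \eqref{eq:center}, and Corollary \ref{cor:dp} applies.
\end{proof}

The same argument covers the interval in CM's Theorem 4, which contains a median of both datasets. However, Corollary \ref{cor:frozen} is not an RDP guarantee, because the run on $D'$ would actually use $\widetilde\Theta(D')$. A valid guarantee follows if the feasible set is one that rarely changes.

For halfspace depth, let $V(D)$ be the set of observations, and let $\nu=1$. For regression depth, let $V(D)$ consist of the solutions of least Euclidean norm of all consistent systems of at most $d$ equations $r_i(\bt)=0$, and let $\nu=d$.

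\begin{theorem}\label{thm:rdp}
Mechanism \eqref{eq:M}, run with the feasible set
\[
\Theta(D)=\Big\{\bt:\norm{\bt}\le1+\max_{\bv\in V(D)}\norm{\bv}\Big\},
\]
is $(\epsilon,\delta,2\nu/(n+1))$-RDP.
\end{theorem}

\begin{proof}
First, $\Theta(D)$ contains an unconstrained maximizer, so $m(D)\ge q$ by \eqref{eq:center}. For halfspace depth, this holds because points of positive depth lie in $\conv D$. For regression depth, take a maximizer with as many zero residuals as possible, and let $F$ be the affine subspace on which those residuals vanish. Every other residual is constant on $F$. Otherwise we could move within $F$ until a further residual first vanishes, which lowers no count. So all points of $F$ are maximizers, and one of them is in $V(D)$.

Now compute the radius of the ball from all $n+1$ observations. It is attained using at most $\nu$ of them, so at most $\nu$ observations change the radius when deleted. By exchangeability, with probability at least $1-2\nu/(n+1)$ neither of the last two does. In that event $\Theta(D)=\Theta(D')$, and Corollary \ref{cor:dp} applies.
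\end{proof}

Since $\Theta(D)$ has positive diameter, $S(D)>0$ and the output density is positive everywhere. Thus no output rules out any dataset, which is the basis of CM's nonrevealing property.

\section{Discussion}\label{sec:disc}

The proof of Theorem \ref{thm:main} uses only \eqref{eq:lip}, so it applies to the maximizer of any objective of sensitivity one. Geometry enters only through the value of $q$ that can be guaranteed.

Two boundaries are not determined here. First, the conditions in Corollary \ref{cor:dp}(i) are sufficient, and we do not claim that they are necessary. Because \eqref{eq:smooth} holds for every $\beta$, privacy also follows at any other parameters for which CM's noise calibration is valid. Second, Appendix \ref{app:rdp} refutes CM's RDP theorems using $\gamma<1/(4n)$, and it does not decide whether those particular mechanisms are RDP for some larger $\gamma$. A smaller $\gamma$ without prior bounds requires a mechanism of another form, such as one that may decline to answer \citep{dwork2009,brown2021}.

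\appendix

\section{Counterexamples for a Fixed Feasible Set}

In both examples $d=2$, $\Theta=[0,1]^2$ and $q=q_0$, and the observations can be chosen in general position.

\begin{example}\label{ex:floor}
The condition $m(D)\ge q$ cannot be dropped, for either depth. Let $D$ and $D'$ share $n-1$ observations $(x,y)$ with $x>1$ and $y>1+x$.

For halfspace depth, let the last observation be $(1,1)$ in $D$ and $(1,0)$ in $D'$. It is then the only point of $\Theta$ in the convex hull of the data. For regression depth, let it be $(1,2)$ in $D$ and $(-1,1)$ in $D'$. All residuals are then positive on $\Theta$, except that the last vanishes at one corner.

In both cases, the depth on $\Theta$ is zero except at $\hbt(D)=(1,1)$, respectively $\hbt(D')=(1,0)$, where it is one. For $k<q-1$, the set $K_k$ is empty or a single point, so $S(D)=S(D')=2e^{-(q-1)\beta}$. This tends to zero as $n\to\infty$. Hence \eqref{eq:dp} fails for large $n$, with $B$ a small ball about $(1,1)$.
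\end{example}

\begin{example}\label{ex:beta}
The choice $\beta=\epsilon/(2\rho)$ is not valid for all $(\epsilon,\delta)$, contrary to CM's Theorem 2 and Corollary 1. Use halfspace depth with $n=4$, so that $q=2$. Let $D$ consist of the origin and three other points of $[0,e^{-\beta}]^2$, and let $D'$ replace one of those three by $(1,1)$.

Both datasets have $m\ge2$ by \eqref{eq:center}. They also have $m\le2$, since a line through $\bt$ that avoids all observations other than $\bt$ has a closed side containing at most two observations. So $K_0$ is the convex hull of the data and $K_1=\Theta$. This gives $S(D)=2e^{-\beta}$ and $S(D')=2$.

Let $B$ be the set of points whose first coordinate differs from that of $\hbt(D)$ by more than $(\epsilon+\beta)\,2S(D)/\epsilon$. Then $P(M(D)\in B)=e^{-\epsilon-\beta}$. Bounding the Laplace density by its maximum gives $P(M(D')\notin B)\le(\epsilon+\beta)e^{-\beta}$. Privacy would therefore require
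\[
1-\delta\le(1+\epsilon+\beta)e^{-\beta}.
\]
This fails for fixed $\delta$ as $\epsilon\to\infty$. It also fails for fixed $\epsilon$ as $\delta\to1$, because then $\rho\to0$ and $1-\delta\sim\rho^2/2$.
\end{example}

\section{A Lower Bound for Random Differential Privacy}\label{app:rdp}

Let $Q_\lambda=[0,1]^{d-1}\times[\lambda,\lambda+1]$, and let $T_\lambda$ be the uniform distribution on $Q_\lambda$.

\begin{theorem}\label{thm:lower}
Let $M(D)=f(D)+s(D)\bZ$, where $f$ and $s\ge0$ are measurable and finite for Lebesgue-almost every dataset. Put $R=\norm{f}+s$. Suppose there is $c>0$ such that $R(D)\ge c\lambda$ whenever $\lambda>0$ and $D\subset Q_\lambda$. If $M$ is $(\epsilon,\delta,\gamma)$-RDP, even with $B$ fixed in advance, then $\gamma\ge1/(4n)$.
\end{theorem}

\begin{proof}
We first show that a large jump in $R$ violates \eqref{eq:dp}. Choose $a>2$ with
\[
1-G(a^2)>e^\epsilon\max\{1/a,\,G(a-2)\}+\delta.
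\]
For $t>0$, let $B_t=\{\bz:\norm{\bz}\le t\}$ and $I_t=[t/a^2,a^2t]$. Suppose $R(D)$ lies below $I_t$ and $R(D')$ lies above it. Then $P(M(D)\in B_t)\ge1-G(a^2)$. If $s(D')\ge at$, the density bound for one coordinate gives $P(M(D')\in B_t)\le1/a$. Otherwise $\norm{f(D')}>(a^2-a)t$, and $M(D')\in B_t$ forces $\norm{\bZ}>a-2$. In either case, \eqref{eq:dp} fails for $B_t$.

Next we construct the population. Let $\mu_j$ be the law of $R$ when $j$ observations are drawn from $T_\lambda$ and $n-j$ from $T_0$, all independently. The law $\mu_0$ does not depend on $\lambda$. Fix an integer $N$, and choose $N$ values of $t$ with disjoint intervals $I_t$ and with $\mu_0([0,t])>1/2$. Then take $\lambda$ so large that $\mu_n([0,t])=0$ for all of them. Since $\sum_j\mu_j$ has total mass $n+1$, one of these values satisfies $\mu_j(I_t)\le(n+1)/N$ for every $j$. Fix this $t$.

Under the population $(1-p)T_0+pT_\lambda$, the law of $R$ is a binomial average of the $\mu_j$. So $P(R\in I_t)\le(n+1)/N$ for every $p$, and by continuity we can choose $p$ with $P(R\le t)=1/2$.

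Draw two independent samples $D_0$ and $D_n$ from this population. Form $D_j$ by replacing the first $j$ observations of $D_0$ with those of $D_n$. With probability at least $1/4-(n+1)^2/N$, we have $R(D_0)\le t<R(D_n)$ and no $R(D_j)$ lies in $I_t$. In that event, some pair $(D_{j-1},D_j)$ violates \eqref{eq:dp} for $B_t$. Each of these $n$ pairs has the distribution in the definition of RDP, so $n\gamma\ge1/4-(n+1)^2/N$. Let $N\to\infty$.
\end{proof}

\begin{corollary}
The RDP assertions in Theorems 3, 4 and 5 of CM, which impose no prior bounds, are false for $\gamma=1/(5n)$ and all sufficiently large $n$, for every $\epsilon$ and $\delta$.
\end{corollary}

\begin{proof}
For this $\gamma$ and fixed $d$, we have $\kappa^\star\to0$ in all three theorems, and their sample size conditions hold for large $n$. We check the hypotheses of Theorem \ref{thm:lower}, with $f=\hbt$ and $s=2S/\epsilon$.

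For location, $\widetilde\Theta(D)$ is bounded and $\hbt(D)\in\conv D$. Hence $R$ is finite, and $R(D)\ge\lambda$ when $D\subset Q_\lambda$.

For regression and large $n$, the depth threshold that defines $\widetilde\Theta(D)$ is at least $d$, by \eqref{eq:center}. This set is then bounded for almost every dataset. Indeed, if $\bt$ tends to infinity with limiting direction $\bu$, the count for $\bu$ eventually includes only observations with $(1,\bx_i^\top)\bu=0$, and for almost every dataset there are at most $d-1$ of these.

Finally, let $D\subset Q_\lambda$. A maximizer $\bt$ has positive depth and hence a nonpositive residual, so $\norm{\bt}\ge(1,\bx_i^\top)\bt\ge y_i\ge\lambda$ for some $i$. Both $\bt$ and $\hbt(D)$ lie in $\conv K_0(D)$. Therefore $\norm{\hbt(D)}+S(D)\ge\lambda$, and $R(D)\ge\min\{1,2/\epsilon\}\lambda$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amenta et~al.(2000)]{amenta2000}
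Amenta, N., Bern, M., Eppstein, D., and Teng, S.-H. (2000). Regression depth and center points. \emph{Discrete \& Computational Geometry}, 23:305--323.

\bibitem[Amin et~al.(2023)]{amin2023}
Amin, K., Joseph, M., Ribero, M., and Vassilvitskii, S. (2023). Easy differentially private linear regression. In \emph{ICLR}. arXiv:2208.07353.

\bibitem[Asi and Duchi(2020)]{asi2020}
Asi, H. and Duchi, J.~C. (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.

\bibitem[Brown et~al.(2021)]{brown2021}
Brown, G., Gaboardi, M., Smith, A., Ullman, J., and Zakynthinou, L. (2021). Covariance-aware private mean estimation without private covariance estimation. In \emph{NeurIPS}. arXiv:2106.13329.

\bibitem[Bun and Steinke(2019)]{bun2019}
Bun, M. and Steinke, T. (2019). Average-case averages: Private algorithms for smooth sensitivity and mean estimation. In \emph{NeurIPS}. Full version, arXiv:1906.02830.

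\bibitem[Cumings-Menon(2022)]{cm2022}
Cumings-Menon, R. (2022). Differentially private estimation via statistical depth. arXiv:2207.12602.

\bibitem[Dwork et~al.(2006a)]{dwork2006a}
Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. (2006a). Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, pages 486--503.

\bibitem[Dwork and Lei(2009)]{dwork2009}
Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. In \emph{STOC}, pages 371--380.

\bibitem[Dwork et~al.(2006b)]{dwork2006b}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006b). Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, pages 265--284.

\bibitem[Gao and Sheffet(2020)]{gao2020}
Gao, Y. and Sheffet, O. (2020). Private approximations of a convex hull in low dimensions. arXiv:2007.08110.

\bibitem[Hall et~al.(2013)]{hall2013}
Hall, R., Wasserman, L., and Rinaldo, A. (2013). Random differential privacy. \emph{Journal of Privacy and Confidentiality}, 4(2). arXiv:1112.2680.

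\bibitem[Mizera(2002)]{mizera2002}
Mizera, I. (2002). On depth and deep points: A calculus. \emph{Annals of Statistics}, 30:1681--1736.

\bibitem[Nissim et~al.(2007)]{nissim2007}
Nissim, K., Raskhodnikova, S., and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, pages 75--84.

\bibitem[Rado(1946)]{rado1946}
Rado, R. (1946). A theorem on general measure. \emph{Journal of the London Mathematical Society}, 21:291--300.

\bibitem[Ramsay and Chenouri(2021)]{ramsay2021}
Ramsay, K. and Chenouri, S. (2021). Differentially private depth functions and their associated medians. arXiv:2101.02800.

\bibitem[Raskhodnikova and Smith(2015)]{raskhodnikova2015}
Raskhodnikova, S. and Smith, A. (2015). Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912.

\bibitem[Rousseeuw and Hubert(1999)]{rousseeuw1999}
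Rousseeuw, P.~J. and Hubert, M. (1999). Regression depth. \emph{Journal of the American Statistical Association}, 94:388--402.

\bibitem[Tukey(1975)]{tukey1975}
Tukey, J.~W. (1975). Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians}, volume~2, pages 523--531.

\end{thebibliography}

\end{document}
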